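# Generalization Analysis of Listwise Ranking Algorithms by Sampling One Document per Query

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the generalization bound of Lan, Liu, Ma and Li (2009) for ListMLE, ListNet and RankCosine. The proof rests on one observation. When the ranking model changes, each loss changes by at most a constant times the expected change in the score of one randomly drawn document. A single elementary comparison then replaces every list by such a document. This yields the original constants for ListMLE and RankCosine, and removes the factor $m!$ from the constant for ListNet, where $m$ is the list length.

## 1. Introduction

In learning to rank, a training example is a query with a list of documents, and a ranking model assigns a score to each document. Listwise algorithms, such as ListMLE (Xia et al., 2008), ListNet (Cao et al., 2007) and RankCosine (Qin et al., 2007), minimize a loss that depends on all the scores of a list. Lan et al. (2009) bounded the generalization error of these algorithms in two theorems. The first reduces the problem to the Rademacher Average of the loss class. The second, which carries the substance, bounds that quantity by the Rademacher Average of the ranking models.

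The obstacle is that the classical contraction inequality (Ledoux & Talagrand, 1991) concerns functions of one score. Lan et al. therefore split the ListMLE loss into its terms, and remove logarithms, sums and transformations in turn.[^1] Later work offers general tools for functions of several scores. Chapelle and Wu (2010) use Slepian's lemma, and van de Geer (2012) uses generic chaining. Tewari and Chaudhuri (2015) and Foster and Rakhlin (2019) use covering numbers, which can improve the dependence on the number of scores at the cost of logarithmic factors. Closest to this paper is Maurer (2016), who combines the contraction proof of Meir and Zhang (2003) with Khintchine's inequality. Zatarain-Vera (2019) adapts that argument to stable variables.

For the three ranking losses, less is needed. First, the argument of Meir, Zhang and Maurer requires no auxiliary inequality if the increments of the loss are already bounded by an average of score increments. Second, each of the three losses satisfies such a bound almost by inspection.

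The comparison technique belongs to the authors just named. The contributions of this paper are:

1) its application to one random document per query, which gives a single proof for all three algorithms;

2) a derivation of the ListNet bound from the ListMLE bound by averaging, with no factor $m!$;

3) a supplementary bound in terms of documents at fixed ranks, in which none of the three constants grows without bound in $m$.

[^1]: Their conference paper sketches the ListMLE case only. We have not seen the accompanying report (Liu & Lan, 2008), and our comparisons refer to the conference paper.

## 2. Query-Level Ranking Framework

We use the setting of Lan et al. (2009). A query is a pair $(z,y)$. Here $z=(x_1,\dots,x_m)$ consists of $m\ge3$ feature vectors in $\mathbb R^d$ with Euclidean norm at most $M$, and $y$ is a permutation, $y(j)$ being the index of the document of rank $j$. The ranking models form the class
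$$\mathcal F=\{x\mapsto w\cdot x:\ \|w\|\le B\}.$$

The training set $S$ consists of $n$ independent copies $(z_i,y_i)$ of $(z,y)$, with $z_i=(x^{(i)}_1,\dots,x^{(i)}_m)$. Documents within a query may be dependent. For a loss $l$, the *expected risk* and the *empirical risk* are
$$R_l(f)=E\,l(f;z,y),\qquad \widehat R_l(f;S)=\frac1n\sum_{i=1}^n l(f;z_i,y_i).$$
We seek an upper bound on their difference that is uniform over $\mathcal F$.

## 3. Generalization Analysis by Document Sampling

Sections 3.1 and 3.2 prove the two theorems of Lan et al., under their original numbers. The only external result used there is McDiarmid's inequality, and only for Theorem 1.

### 3.1. Rademacher Average based Generalization Bound

Throughout, $\sigma_1,\sigma_2,\dots$ are independent uniform signs, independent of everything else.

**Definition 1.** *The empirical Rademacher Average of a function class $\mathcal G$ at points $X_1,\dots,X_n$ is*
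$$E_\sigma\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\sigma_i g(X_i).$$
*For the class $\{l(f;\cdot,\cdot):f\in\mathcal F\}$ at the training queries, it is denoted by $\widehat{\mathcal R}(l\circ\mathcal F)$.*

We need one identity. For bounded functions $A,h:\mathcal F\to\mathbb R$,
$$2E_{\sigma_i}\sup_f\,[A(f)+\sigma_i h(f)]=\sup_{f,f'}\,\big[A(f)+A(f')+|h(f)-h(f')|\big].\tag{1}$$
Writing out the two values of $\sigma_i$ gives the right side without the absolute value. The absolute value may be inserted because $f$ and $f'$ can be exchanged.

**Lemma 1.** *Let $h_1,\dots,h_n:\mathcal F\to\mathbb R$ be bounded, let $L\ge0$, and let $X_1,\dots,X_n$ be independent random vectors in $\mathbb R^d$, each with finitely many values. Suppose that for all $i,f,f'$,*
$$|h_i(f)-h_i(f')|\le L\,E|f(X_i)-f'(X_i)|.$$
*Then*
$$E\sup_f\sum_{i=1}^n\sigma_ih_i(f)\le L\,E\sup_f\sum_{i=1}^n\sigma_if(X_i).$$

*Proof.* Let $A$ be bounded. Apply (1), insert the hypothesis, move the expectation outside the supremum, and apply (1) again:
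$$\begin{aligned}
2E\sup_f\,[A(f)+\sigma_ih_i(f)]
&\le E\sup_{f,f'}\big[A(f)+A(f')+L|f(X_i)-f'(X_i)|\big]\\
&=2E\sup_f\,[A(f)+\sigma_iLf(X_i)].
\end{aligned}$$
For $i=1,\dots,n$ in turn, use this to replace $\sigma_ih_i(f)$ by $\sigma_iLf(X_i)$. At step $i$, condition on all variables except $(\sigma_i,X_i)$ and let $A$ be the sum of the other $n-1$ terms. □

The next theorem is standard (Bartlett & Mendelson, 2002; Bousquet et al., 2004), and we prove it for completeness. As usual, suprema are assumed measurable. This is automatic for the three losses below, which are continuous in $w$.

**Theorem 1.** *Let $l$ take values in $[0,1]$. With probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F}\big(R_l(f)-\widehat R_l(f;S)\big)\le2\widehat{\mathcal R}(l\circ\mathcal F)+\sqrt{\frac{2\ln(1/\delta)}n}.$$

*Proof.* Denote the left side by $D$. Put $h_i(f)=l(f;z_i,y_i)$, and define $h_i'$ likewise from an independent copy of $S$. By Jensen's inequality and the symmetry of $h_i'-h_i$,
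$$E D\le E\sup_f\frac1n\sum_i\sigma_i\big(h_i'(f)-h_i(f)\big)\le2E\,\widehat{\mathcal R}(l\circ\mathcal F).$$
Thus $\Psi=D-2\widehat{\mathcal R}(l\circ\mathcal F)$ has $E\Psi\le0$.

Changing query $i$ changes $D$ by at most $1/n$. The same holds for $2\widehat{\mathcal R}(l\circ\mathcal F)$: in (1) with $A=\sum_{k\ne i}\sigma_kh_k$, that query enters only through $|h_i(f)-h_i(f')|\in[0,1]$.

McDiarmid's (1989) inequality states that if a function $\Psi$ of $n$ independent variables changes by at most $b$ when one variable changes, then $P(\Psi>E\Psi+t)\le e^{-2t^2/(nb^2)}$. Take $b=2/n$ and $t=\sqrt{2\ln(1/\delta)/n}$. □

### 3.2. Rademacher Averages of the Three Algorithms

#### 3.2.1. Listwise Losses and Sampling Rules

Let the transformation function $\phi$ be positive, increasing and differentiable. Put
$$c=\phi(-BM),\qquad N(\phi)=\sup_{|t|\le BM}\phi'(t),$$
and assume that $N(\phi)$ is finite, since the bounds are otherwise vacuous. For a permutation $\pi$, let
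$$P(\pi|z;f)=\prod_{j=1}^m\frac{\phi(f(x_{\pi(j)}))}{\sum_{s=j}^m\phi(f(x_{\pi(s)}))}.$$
This is the probability of obtaining $\pi$ by drawing documents without replacement with weights $\phi(f(x_k))$. With $g_y$ denoting the ground-truth scores, the losses are
$$\begin{aligned}
\textbf{ListMLE:}\quad&l(f;z,y)=-\log P(y|z;f),\\
\textbf{ListNet:}\quad&l(f;z,y)=-\sum_\pi P(\pi|z;g_y)\log P(\pi|z;f),\\
\textbf{RankCosine:}\quad&l(f;z,y)=\frac12\left(1-\frac{\phi(g_y(z))\cdot\phi(f(z))}{\|\phi(g_y(z))\|\,\|\phi(f(z))\|}\right),
\end{aligned}$$
where functions act on lists coordinatewise. The normalized loss of algorithm $\mathcal A$ is $l_{\mathcal A}=l/Z_{\mathcal A}$, with
$$Z_{ListMLE}=Z_{ListNet}=m\Big(\log m+\log\frac{\phi(BM)}{c}\Big),\qquad Z_{RankCosine}=1.$$
Each factor of $P(\pi|z;f)$ lies in $[c/(m\phi(BM)),1]$, so all three normalized losses lie in $[0,1]$.

To each algorithm we attach a rule for drawing the index $J$ of one document of $(z,y)$.

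- **ListMLE:** choose a rank $j$ uniformly and toss a fair coin. On heads take $J=y(j)$. On tails take $J$ uniformly from $y(j),\dots,y(m)$.
- **ListNet:** draw $\pi$ from $P(\cdot|z;g_y)$, and use the ListMLE rule with $\pi$ in place of $y$.
- **RankCosine:** take $J$ uniformly from $1,\dots,m$.

Applying the rule independently to each training query gives i.i.d. documents $X_1,\dots,X_n$. We write
$$\widehat{\mathcal R}(\mathcal F)=E\Big[\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_if(X_i)\ \Big|\ S\Big]\tag{2}$$
for the Rademacher Average at these documents, averaged over the draws. It is at most the largest Rademacher Average obtainable by choosing one document from each query.

Lan et al. likewise evaluate $\widehat{\mathcal R}(\mathcal F)$ at $n$ i.i.d. documents, but their statement does not specify which. Section 3.3.2 proves the bound for documents at fixed ranks as well.

#### 3.2.2. Upper Bounds of $\widehat{\mathcal R}(l_{\mathcal A}\circ\mathcal F)$

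**Theorem 2.** *For each of the three algorithms and every training set,*
$$\widehat{\mathcal R}(l_{\mathcal A}\circ\mathcal F)\le C_{\mathcal A}(\phi)N(\phi)\widehat{\mathcal R}(\mathcal F),$$
*where*
$$C_{ListMLE}(\phi)=C_{ListNet}(\phi)=\frac{2}{\phi(-BM)\big(\log m+\log\frac{\phi(BM)}{\phi(-BM)}\big)},\qquad C_{RankCosine}(\phi)=\frac{\sqrt m}{2\phi(-BM)}.$$

*Proof.* Fix a query and two models $f,f'$. Put $u_k=\phi(f(x_k))$, $v_k=\phi(f'(x_k))$ and $\Delta_k=|u_k-v_k|$. Then $u_k,v_k\ge c$ and $\Delta_k\le N(\phi)|f(x_k)-f'(x_k)|$. By Lemma 1, applied with $S$ fixed, it suffices to show that
$$|l_{\mathcal A}(f)-l_{\mathcal A}(f')|\le C_{\mathcal A}(\phi)\,E\Delta_J.\tag{3}$$

*ListMLE.* Let $\bar u_j$ be the mean of $u_{y(j)},\dots,u_{y(m)}$. Then $l(f)=\log m!+\sum_j(\log\bar u_j-\log u_{y(j)})$. The logarithm is $1/c$-Lipschitz on $[c,\infty)$, so
$$|l(f)-l(f')|\le\frac1c\sum_{j=1}^m\Big(\Delta_{y(j)}+\frac1{m-j+1}\sum_{s=j}^m\Delta_{y(s)}\Big)=\frac{2m}c\,E\Delta_J.\tag{4}$$
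Dividing by $Z_{ListMLE}$ gives (3).

*ListNet.* Write (4) with $\pi$ in place of $y$, and average with the weights $P(\pi|z;g_y)$, which do not depend on the model.

*RankCosine.* We have $\|u\|,\|v\|\ge c\sqrt m$. Expanding the squares, as in Dunkl and Williams (1964), gives
$$\|u\|\|v\|\,\Big\|\frac u{\|u\|}-\frac v{\|v\|}\Big\|^2=2\|u\|\|v\|-2u\cdot v\le\|u-v\|^2.$$
Hence, by the Cauchy–Schwarz inequality,
$$|l(f)-l(f')|\le\frac12\Big\|\frac u{\|u\|}-\frac v{\|v\|}\Big\|\le\frac{\|u-v\|}{2c\sqrt m}\le\frac{\sum_k\Delta_k}{2c\sqrt m}=\frac{\sqrt m}{2c}\,E\Delta_J.\qquad\square$$

Finally, for any fixed vectors $X_1,\dots,X_n$,
$$E_\sigma\sup_{f\in\mathcal F}\sum_i\sigma_if(X_i)=B\,E_\sigma\Big\|\sum_i\sigma_iX_i\Big\|\le B\Big(\sum_i\|X_i\|^2\Big)^{1/2}.\tag{5}$$
So $\widehat{\mathcal R}(\mathcal F)\le BM/\sqrt n$. Theorems 1 and 2 now give, with probability at least $1-\delta$,
$$\sup_{f\in\mathcal F}\big(R_{l_{\mathcal A}}(f)-\widehat R_{l_{\mathcal A}}(f;S)\big)\le\frac{2BM}{\sqrt n}\,C_{\mathcal A}(\phi)N(\phi)+\sqrt{\frac{2\ln(1/\delta)}n}.\tag{6}$$
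This implies the generalization bound of Lan et al., which has $4BM$ in place of $2BM$, $\ln(2/\delta)$ in place of $\ln(1/\delta)$, and an extra factor $m!$ in $C_{ListNet}(\phi)$.

### 3.3. Discussion

The proof is complete. We now compare it with earlier arguments and examine the choice of documents in (2).

#### 3.3.1. Comparison of Different Proofs

- *One comparison replaces repeated contraction.*

  The original argument splits the Rademacher Average for ListMLE into $2m$ terms. It then shifts and contracts two kinds of logarithm, splits the inner sums, and contracts $\phi$. Here the loss enters only through the pointwise estimate (3), and the supremum is handled once.

- *Mixtures and quotients need no further rules.*

  The ListNet weights vary with the query, so they cannot be pulled out of a Rademacher Average. Bounding each by one costs $m!$. Estimate (3) concerns a single query and is preserved by averaging. Similarly, the RankCosine loss contains a quotient of two functions of $f$. The rules for sums and scalar compositions do not apply to it directly, whereas (3) takes two lines.

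- *No multivariate contraction theorem is invoked.*

  The proof of Lemma 1 is Maurer's with the Khintchine step omitted. His inequality asks for a Euclidean Lipschitz constant and produces a sum over all $mn$ documents, which must then be related to a sum over $n$ documents. Sampling produces $n$ documents at once.

#### 3.3.2. Bounds w.r.t. Documents at Fixed Ranks

Let $\widehat{\mathcal R}_j(\mathcal F)$ be the Rademacher Average at the documents $x^{(1)}_{y_1(j)},\dots,x^{(n)}_{y_n(j)}$ of rank $j$. The proof sketch of Lan et al. uses one symbol for all $m$ of these quantities, but they are not interchangeable. For example, take $n=1$, $\phi=\exp$ and the ranked list $(0,x,x)$ with $x\ne0$. Then $\widehat{\mathcal R}_1(\mathcal F)=0$, while the ListMLE loss $\log(1+2e^{f(x)})+\log2$ has a positive Rademacher Average.

Besides (2), a natural reading of their symbol is therefore $\max_j\widehat{\mathcal R}_j(\mathcal F)$. Both readings lead to (6), so the following result is not needed for the generalization bound. It shows that the constants do not depend on our convention. Its proof takes Maurer's longer route and uses the sharp Khintchine–Kahane inequality (Latała & Oleszkiewicz, 1994): for vectors $a_k$ in a Euclidean space,
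$$\Big(\sum_k\|a_k\|^2\Big)^{1/2}\le\sqrt2\,E\Big\|\sum_k\sigma_ka_k\Big\|.\tag{7}$$

**Theorem 3.** *Theorem 2 also holds with $\max_j\widehat{\mathcal R}_j(\mathcal F)$ in place of $\widehat{\mathcal R}(\mathcal F)$. In this form, the RankCosine constant can be lowered to $\sqrt{1-1/m}\,/\phi(-BM)$.*

*Proof.* Regard $l_{\mathcal A}$ as a function of the transformed scores $u\in[c,\infty)^m$, and suppose that $\|\nabla l_{\mathcal A}\|\le K$ there for every query. Let $X_i=\sum_j\epsilon_{ij}x^{(i)}_j$, with new independent signs $\epsilon_{ij}$. By the scalar case of (7) and the linearity of the models, Lemma 1 applies with $L=\sqrt2KN(\phi)$. Use (5) and Jensen's inequality, and then (7) at each rank:
$$\widehat{\mathcal R}(l_{\mathcal A}\circ\mathcal F)\le\sqrt2KN(\phi)\frac Bn\Big(\sum_{i,j}\|x^{(i)}_j\|^2\Big)^{1/2}\le2\sqrt m\,KN(\phi)\max_j\widehat{\mathcal R}_j(\mathcal F).$$
It remains to find $K$.

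For ListMLE, index the documents by rank. Put $T_j=\sum_{s\ge j}u_s$ and $\Lambda_k=\sum_{j\le k}1/T_j$, with $\Lambda_0=0$. Then $\partial_kl=\Lambda_k-1/u_k$. Summation by parts, as in the proof of Hardy's inequality, gives
$$\sum_ku_k\Lambda_k^2=\sum_kT_k(\Lambda_k^2-\Lambda_{k-1}^2)=\sum_k(\Lambda_k+\Lambda_{k-1})\le2\sum_k\Lambda_k$$
(see Efron & Johnstone, 1990, for a continuous analogue). Therefore
$$c\,\|\nabla l\|^2\le\sum_ku_k\Big(\Lambda_k-\frac1{u_k}\Big)^2\le\sum_k\frac1{u_k}\le\frac mc.$$
So we may take $K=\sqrt m/(cZ_{ListMLE})$, and $2\sqrt mK=C_{ListMLE}(\phi)$. By averaging, the same $K$ serves for ListNet.

For RankCosine, $l=\frac12(1-e\cdot u/\|u\|)$ for a unit vector $e$ with positive entries, and $e\cdot u\ge c$. With $t=c^2/\|u\|^2\le1/m\le1/2$,
$$\|\nabla l\|^2=\frac1{4\|u\|^2}\Big(1-\frac{(e\cdot u)^2}{\|u\|^2}\Big)\le\frac{t(1-t)}{4c^2}\le\frac{m-1}{4m^2c^2}.$$
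This gives $2\sqrt mK=\sqrt{1-1/m}\,/c$, which is at most $\sqrt m/(2c)$ because $(m-2)^2\ge0$. □

## 4. Conclusions and Future Work

We have derived the generalization bounds for ListMLE, ListNet and RankCosine from the identity (1) and the pointwise estimate (3). The findings are: (1) the algorithm-dependent constants are Lipschitz constants with respect to the transformed score of one random document; (2) ListNet admits the same bound as ListMLE; (3) for linear models, the factor $\sqrt m$ in the RankCosine bound is also avoidable.

The proofs of Lemma 1 and Theorem 2 do not use linearity, so Theorem 2 holds for any class of models with scores in $[-BM,BM]$. A question for future work is which other listwise losses satisfy (3) with a small constant.
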